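\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}[Proposition]{Lemma}
\newtheorem{Corollary}[Proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Proposition]{Definition}
\newtheorem{Example}[Proposition]{Example}
\newtheorem{Remark}[Proposition]{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\PP}{\mathbb P}
\newcommand{\V}{\mathbb V}
\newcommand{\K}{\mathbb K}
\newcommand{\F}{\mathfrak F}
\newcommand{\E}{\mathcal E}
\newcommand{\OO}{\mathcal O}
\newcommand{\T}{\mathcal T}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\ini}{in}
\DeclareMathOperator{\diag}{diag}

\title{Uncontrollable linear differential-algebraic systems:\\ codimension and degree}
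\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the $\ell\times q$ polynomial matrices, $\ell<q$, with a separate degree bound for each entry, and let $N$ be the sum of the generic degrees of their maximal minors. We study the Zariski closure of the set of matrices with exactly $k$ uncontrollable modes. If all bounds are at least $k$, it is irreducible of codimension $k(q-\ell)$. If moreover $q=\ell+1$, its degree is $\binom{N-\ell(k-1)}{k}$, however the bounds are arranged. For larger $q$ and bounds at least $k$ we obtain the degree from an algebraic generating function, under a Monge condition which is no restriction for $\ell\le2$. The variety of all matrices that lose rank somewhere is treated for every nonzero pattern of bounds. For first order systems with $n$ states, $m$ controls and $\ell=n+m-1$ equations, the systems with $k\le n$ uncontrollable modes have codimension $k$ and degree $\binom{\ell(n-k+1)}{k}$.
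\end{abstract}

\section*{Nomenclature}

\begin{tabular}{lp{12.3cm}}
$\N$, $\underline j$ & $\{0,1,2,\ldots\}$ and $\{1,\ldots,j\}$\\
cell & an element $e=(i,j)$ of $\underline\ell\times\underline q$\\
$g(T)$, $s^T$ & $\sum_{e\in T}g_e$ and $\prod_{e\in T}s_e$, for a set $T$ of cells\\
$[h^\kappa]\psi$ & the coefficient of the monomial $h^\kappa$ in the power series $\psi$\\
closed, dense & refer to the Zariski topology over $\C$\\
general & lying in a suitable nonempty open subset of an irreducible variety\\
$\deg\V$ & the degree of the projective variety defined by the cone $\V$
\end{tabular}

\section{Introduction}

We consider linear differential-algebraic equations (DAEs)
\begin{equation}\label{eq:dae}
\tfrac{\mathrm d}{\mathrm dt}(Ex)=Ax+Bu
\end{equation}
with $\ell\times n$ matrices $E,A$ and an $\ell\times m$ matrix $B$, together with their higher order versions
\begin{equation}\label{eq:high}
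P(\tfrac{\mathrm d}{\mathrm dt})w=0,\qquad P\in\F_G:=\{P\in\C[x]^{\ell\times q}\mid \deg P_{ij}\le g_{ij}\}.
\end{equation}
Here $G=(g_{ij})\in\N^{\ell\times q}$ is a prescribed \emph{degree pattern}. For $\ell<q$ we call $\lambda\in\C$ an \emph{uncontrollable mode}, or briefly a \emph{mode}, if $\rk P(\lambda)<\ell$. A system \eqref{eq:high} without modes is controllable and has $q-\ell$ free variables.

Kirchhoff \cite[Propositions 3.14 and 3.16]{K} determined for every pattern $G$ when the conditions
\begin{align}
\forall\,\lambda\in\C:&\quad\rk P(\lambda)\ge d,\label{eq:c1}\\
\forall\,\lambda\in\C\text{ with }\operatorname{Re}\lambda\ge0:&\quad\rk P(\lambda)\ge d\label{eq:c2}
\end{align}
are generic, and deduced when \eqref{eq:dae} is generically controllable or stabilizable; see also \cite{IK,IKS}. His proof encloses the exceptions in some proper variety, built from resultants of pairs of minors. We ask for the smallest such variety and for its subvarieties of systems with $k$ modes. What are their codimensions and degrees, and how do these depend on $G$? In other words, how many complex parameters does a general affine family of systems need in order to contain members with $k$ modes, and how many such members does it then contain?

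In the second section we collect the combinatorics of degree patterns. The central quantity is the sum $N$ of the generic degrees of all maximal minors.

In the third section we degenerate the rank condition at $k$ moving points to a union of linear conditions. For $k=1$ this gives the codimension and the degree of the exceptional variety of \eqref{eq:c1} and \eqref{eq:c2}, whenever $G\neq0$ and these conditions are generic. For $d=\ell<q$ the degree is $N$, provided $G$ has at least two nonzero columns.

The fourth section contains the main result, Proposition~\ref{prop:main}. Let all $g_{ij}\ge k$. Then the closure of the set of systems with exactly $k$ modes is irreducible of codimension $k(q-\ell)$. For $q=\ell+1$ its degree is
\[
\binom{N-\ell(k-1)}{k},
\]
so that the $\ell(\ell+1)$ bounds enter only through one number. For larger $q$ we compute the degree if $G$ satisfies a Monge condition, and we show that $N$ no longer determines it.

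In the fifth section we return to \eqref{eq:dae}, where the bounds are $0$ and $1$. We show that the formulas remain valid for $k\le\min\{\ell,n\}$ as long as $(k-1)(n+m-\ell)\le n$.

The closest earlier work is that of Ottaviani and Sturmfels \cite{OS}. They found the codimensions and degrees of the Kalman varieties, which answer our question for $\dot x=Ax+Bu$ with $B$ fixed. For \emph{split} patterns $g_{ij}=a_i+b_j$, the matrix $P$ is a map of vector bundles on the projective line. This is the setting of the determinantal resultants of Bus\'e \cite{Bu}, and our numbers are then tautological integrals over Quot schemes of the kind evaluated by Oprea and Pandharipande \cite{OP}. For $\ell=1$ the problem is the classical one of polynomials with a common factor. Our results for $k=1$ are a fairly direct use of known tools: the degree is a Chow weight \cite{KSZ}, its value for maximal minors rests on Sturmfels and Zelevinsky \cite{SZ}, and for $d=\ell$ the variety is a sparse resultant variety \cite{St}. We know of no earlier degree formula for $k\ge2$ and patterns that are not split.

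\section{Degree patterns: definitions and elementary properties}

Throughout Sections 2--4 let $1\le d\le\ell\le q$ and $G\in\N^{\ell\times q}$. The letter $J$ denotes a subset of $\underline q$ with $\ell$ elements, and $\Delta_J$ is the maximal minor with column set $J$.

\begin{Definition}[Minor degrees, Monge patterns]
A \emph{matching} of $J$ is a set of $\ell$ cells, one in each row and one in each column of $J$. Put
\[
\alpha_J:=\max\{g(M)\mid M\text{ a matching of }J\},\qquad N:=\sum_J\alpha_J .
\]
The pattern $G$ is called \emph{Monge} if $g_{ij}+g_{i'j'}\ge g_{ij'}+g_{i'j}$ for all $i<i'$ and $j<j'$.
\end{Definition}

By the Leibniz formula, $\alpha_J=\deg\Delta_J(P)$ for general $P\in\F_G$. Split patterns are Monge, and in particular so is every pattern with one row. A pattern with two rows becomes Monge when its columns are sorted by increasing $g_{2j}-g_{1j}$.

The matrices of rank less than $d$ form an irreducible cone $X_d\subseteq\C^{\ell\times q}$ of codimension
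\[
c:=(\ell-d+1)(q-d+1).
\]

\begin{Definition}[Adapted order, component list]\label{def:list}
Give the coordinate of $\C^{\ell\times q}$ in the cell $e$ the weight $g_e$. A term order is \emph{adapted} to $G$ if it compares monomials by this weight first. The initial ideal of the ideal of $X_d$ defines a scheme $\ini X_d$, whose irreducible components are coordinate subspaces
\[
L_T=\{Q\in\C^{\ell\times q}\mid Q_e=0\text{ for all }e\in T\},\qquad |T|=c.
\]
We denote by $\T$ the list of these sets $T$, each repeated according to the multiplicity of $L_T$. The matching that gives the leading monomial of $\Delta_J$ is denoted by $M_J$.
\end{Definition}

We use the following standard fact \cite[Section 15.8]{Ei}. Fix a term order and a finite subset of the ideal of $X_d$ that contains a Gr\"obner basis and the minors of order $d$. There is $\omega\in\N^{\ell\times q}$ such that the leading monomial of each member is its only monomial of largest $\omega$-weight. Let $\tau^\omega$ multiply the entry $e$ by $\tau^{\omega_e}$. Then the varieties $\tau^\omega X_d$, $\tau\neq0$, extend to a flat family over $\C$ with fibre $\ini X_d$ at $\tau=0$.

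If $G$ is Monge, we always break ties lexicographically, reading the cells row by row. The leading monomial of every minor is then its main diagonal.

\begin{Lemma}[Maximal minors, see \cite{SZ}]\label{lem:SZ}
Let $d=\ell$, so that $c=q-\ell+1$. The list $\T$ has exactly one member $T_K$ for every $K\subseteq\underline q$ with $|K|=c$, and
\[
\sum_{T\in\T}g(T)=N .
\]
If $G$ is Monge and $K=\{j_1<\dots<j_c\}$, then
\begin{equation}\label{eq:TK}
T_K=\{(j_p-p+1,\,j_p)\mid p\in\underline c\}.
\end{equation}
\end{Lemma}

\begin{proof}
Grade the coordinates by their columns. The cone $X_\ell$ is the birational image of the bundle $\{(y,Q)\mid yQ=0\}$ over $\PP^{\ell-1}$. Hence its multidegree is $[\eta^{\ell-1}]\prod_j(t_j+\eta)$, the elementary symmetric polynomial of degree $c$ in $t_1,\dots,t_q$. The multidegree is unchanged by passing to $\ini X_\ell$ \cite[Chapter 8]{MS}, so it equals $\sum_{T\in\T}\prod_{(i,j)\in T}t_j$. Therefore $\T$ has one member $T_K$ for every $K$, with one cell in each column of $K$.

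Let $j\in K$ and $J=(\underline q\setminus K)\cup\{j\}$. The leading monomial of $\Delta_J$ vanishes on $L_{T_K}$, so $M_J$ meets $T_K$. This can only happen in column $j$. Thus $T_K$ and $M_J$ have the same cell in column $j$. Since $(K,j)\mapsto(J,j)$ is a bijection onto the pairs with $j\in J$, we get $\sum_Kg(T_K)=\sum_Jg(M_J)=N$. Finally, $j_p$ is the $(j_p-p+1)$-th element of $(\underline q\setminus K)\cup\{j_p\}$, which gives \eqref{eq:TK}.
\end{proof}

For $q=\ell+1$ we write $\alpha_j$ and $\Delta_j$ when $J=\underline q\setminus\{j\}$. In this case every pattern can be enlarged to a split one without changing the minor degrees. This is a form of the duality theorem for transportation problems.

\begin{Lemma}\label{lem:split}
Let $q=\ell+1$ and $\rho_i:=\max_j(g_{ij}+\alpha_j)$. Then $\sum_i\rho_i=N$. The split pattern $G'$ with $g'_{ij}:=\rho_i-\alpha_j$ satisfies $G'\ge G$ entrywise and has the same minor degrees as $G$.
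\end{Lemma}

\beg{proof}
Clearly $G'\ge G$. Every matching that avoids column $j$ has $G'$-weight $\sum_i\rho_i-N+\alpha_j$. Hence $\sum_i\rho_i\ge N$, and it remains to prove the reverse inequality.

The number $\rho_i$ is the weight of a set of cells with one cell in every column, two in row $i$ and one in every other row. Together these $\ell$ sets form a bipartite multigraph in which rows have degree $\ell+1$ and columns have degree $\ell$. Add a row that is joined once to every column. The resulting graph is $(\ell+1)$-regular, so by K\H onig's theorem it splits into $\ell+1$ perfect matchings. Deleting the new row leaves, for every $j$, one matching that avoids column $j$. Thus $\sum_i\rho_i\le\sum_j\alpha_j=N$.
\end{proof}

\section{Rank properties}

We regard polynomials of degree at most $g$ as sections of $\OO(g):=\OO_{\PP^1}(g\cdot\infty)$. Then $\F_G$ is the space of sections of $\E:=\bigoplus_e\OO(g_e)$. For an effective divisor $D$ on $\PP^1$, let $\E_D$ and $\OO(g)_D$ be the spaces of sections of the restrictions to $D$. By Hermite interpolation,
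\begin{equation}\label{eq:interp}
\F_G\to\E_D\ \text{ is onto if all }g_e\ge\deg D-1 .
\end{equation}

Let $F$ be a polynomial on $\C^{\ell\times q}$, and let $a$ be the largest $G$-weight of its monomials. Multiplication of sections and the inclusions $\OO(b)\subseteq\OO(a)$, $b\le a$, turn $F$ into a map $\E_D\to\OO(a)_D$. Vanishing of $F$ on $\E_D$ is always meant in this sense.

\begin{Lemma}[Local codimension]\label{lem:local}
Let $\ell<q$, $\lambda\in\PP^1$ and $\nu\ge1$.
\begin{enumerate}
\item[(i)] The common zero set of the minors $\Delta_J$ in $\E_{\nu\lambda}$ has codimension at least $\nu+1$.
\item[(ii)] If $\lambda\ne\infty$, it has codimension at least $\nu(q-\ell+1)$.
\item[(iii)] If $G$ is Monge, the common zero set of the leading monomials of the $\Delta_J$ in $\E_{\nu\lambda}$ has codimension at least $\nu(q-\ell+1)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
The elements of $\E_{\nu\lambda}$ whose entries have prescribed vanishing orders $o_e\in\{0,\dots,\nu\}$ form a set of codimension $\sum_eo_e$. The leading monomials vanish on it if, and only if, $o(M_J)\ge\nu$ for all $J$.

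For Monge $G$, the $q-\ell+1$ intervals $J$ have pairwise disjoint matchings $M_J$. This proves (iii). For arbitrary $G$, choose $e$ with $o_e>0$ and a set $J$ that avoids the column of $e$. This gives $\sum_eo_e\ge\nu+1$.

The zero set of the minors is a cone. Its limit under $\tau^\omega$ has the same dimension and lies in the zero set of the leading monomials. This proves (i). For $\lambda\neq\infty$ the zero set does not depend on $G$, so we may take $G=0$, and (ii) follows from (iii) in the same way.
\end{proof}

Now we let $k\ge1$ points move. Let $\E^{[k]}$ be the vector bundle over $(\PP^1)^k$ with fibre $\E_{\lambda_1+\dots+\lambda_k}$. Let $U\subseteq(\PP^1)^k$ be the open set on which the $\lambda_p$ are finite and distinct. Evaluation identifies $\E^{[k]}|_U$ with $U\times(\C^{\ell\times q})^k$. We define
\[
Y:=\text{the closure of }U\times(X_d)^k\text{ in }\E^{[k]} .
\]
It is irreducible of codimension $kc$. For a linear subspace $\F\subseteq\F_G$ we have the restriction map and the projection
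\[
\ev:\F\times(\PP^1)^k\to\E^{[k]},\qquad \pi:\F\times(\PP^1)^k\to\F .
\]

We work in Chow groups that are equivariant for scalar multiplication, with equivariant parameter $t$; see \cite{EG} and \cite[Chapters 6 and 8]{Fu}. An irreducible cone $\V\subseteq\F$ of codimension $r$ has the class $\deg\V\cdot t^r$. The pull-back $\ev^![Y]$ is a class of codimension $kc$ supported on $\ev^{-1}(Y)$. It is the class of the reduced preimage wherever $\ev$ is smooth, or transversal to a smooth part of $Y$.

For $\kappa\in\N^{\T}$ put $|\kappa|:=\sum_T\kappa_T$ and $\kappa(e):=\sum_{T\ni e}\kappa_T$. With indeterminates $h_T$, $T\in\T$, we define
\begin{equation}\label{eq:delta}
\delta_k(G):=\sum_{|\kappa|=k}[h^\kappa]\prod_e\Big(1-\sum_{T\ni e}h_T\Big)^{\kappa(e)-g_e-1}.
\end{equation}
In particular, $\delta_0(G)=1$ and $\delta_1(G)=\sum_{T\in\T}g(T)$.

\begin{Proposition}[Class of the rank condition at $k$ points]\label{prop:class}
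Suppose that $k=1$, or that $d=\ell<q$ and $G$ is Monge. Then, for every linear subspace $\F\subseteq\F_G$,
\[
\pi_*\ev^![Y]=k!\,\delta_k(G)\,t^{k(c-1)} .
\]
\end{Proposition}

\begin{proof}
(A) The maps $\tau^\omega$ are automorphisms of the bundle $\E^{[k]}$. Let $Y_0$ be the flat limit of $\tau^\omega Y$ as $\tau\to0$. It has pure codimension $kc$ and the same equivariant class as $Y$. A fibre product of flat families is flat, so
\[
Y_0|_U=U\times(\ini X_d)^k .
\]

(B) We show that every component of $Y_0$ meets $\E^{[k]}|_U$. Let $F$ be one of the polynomials used to choose $\omega$, and let $b$ be the $\omega$-weight of its leading monomial. Then $F$ vanishes on $Y$, so $Q\mapsto\tau^bF(\tau^{-\omega}Q)$ vanishes on $\tau^\omega Y$. The order is adapted, so $F$ and its leading monomial take values in the same bundle. Letting $\tau\to0$, we see that the leading monomial vanishes on $Y_0$.

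It follows that every fibre of $Y_0$ over $(\PP^1)^k$ has codimension at least $kc$. For $k=1$, the fibre lies in a copy of $\ini X_d$. In the Monge case we apply Lemma~\ref{lem:local}\,(iii) at each point of the divisor. Hence the part of $Y_0$ over the complement of $U$ has codimension greater than $kc$, and it contains no component.

(C) For $\mathbf T=(T_1,\dots,T_k)\in\T^k$ put $I_e:=\{p\mid e\in T_p\}$. Let $\mathcal N_{\mathbf T}$ be the quotient bundle of $\E^{[k]}$ with fibre $\bigoplus_e\OO(g_e)_{D_e}$, where $D_e=\sum_{p\in I_e}\lambda_p$. It has rank $kc$. Over $U$, the kernel of $\E^{[k]}\to\mathcal N_{\mathbf T}$ is $U\times L_{T_1}\times\dots\times L_{T_k}$. By (A) and (B), the cycle of $Y_0$ is the sum of these kernels over all $\mathbf T$.

The class of such a kernel is $\sum_it^{kc-i}c_i(\mathcal N_{\mathbf T})$. Since $\ev$ is a map of vector bundles over $(\PP^1)^k$, we obtain
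\begin{equation}\label{eq:sum}
\pi_*\ev^![Y]=t^{k(c-1)}\sum_{\mathbf T\in\T^k}\int_{(\PP^1)^k}c_k(\mathcal N_{\mathbf T}).
\end{equation}

(D) Let $\eta_p$ be the class of a point in the $p$-th factor, and put $\eta_e:=\sum_{p\in I_e}\eta_p$. The universal divisor $D_e$ in $(\PP^1)^k\times\PP^1$ belongs to the line bundle $\OO(\eta_e)\boxtimes\OO(|I_e|)$. Its ideal sequence shows that the summand $e$ of $\mathcal N_{\mathbf T}$ has the $K$-theory class
\[
(g_e+1)[\OO]-(g_e+1-|I_e|)[\OO(-\eta_e)].
\]
So the total Chern class of $\mathcal N_{\mathbf T}$ is $\prod_e(1-\eta_e)^{|I_e|-g_e-1}$.

Let $\kappa_T$ be the number of $p$ with $T_p=T$. Then this class is the product in \eqref{eq:delta}, evaluated at $h_T=\sum_{p:\,T_p=T}\eta_p$. Its integral is the coefficient of $\eta_1\cdots\eta_k$, which is $\prod_T\kappa_T!$ times the coefficient of $h^\kappa$. Each $\kappa$ arises from $k!/\prod_T\kappa_T!$ sequences $\mathbf T$. Hence the sum in \eqref{eq:sum} equals $k!\,\delta_k(G)$.
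\end{proof}

As a first application we determine the exceptional variety
\[
\V(G,d):=\text{the closure of }\{P\in\F_G\mid\exists\,\lambda\in\C:\rk P(\lambda)<d\}.
\]
For $G\neq0$ it is proper exactly when $d<q$, by \cite[Proposition 3.14]{K}.

\begin{Proposition}[The exceptional variety]\label{prop:one}
Let $G\ne0$ and $d<q$. Put $\mu:=\max_eg_e$ if $G$ has only one nonzero entry, or if $d=\ell$ and $G$ has only one nonzero column. Put $\mu:=1$ otherwise.
\begin{enumerate}
\item[(i)] $\V(G,d)$ is irreducible of codimension $c-1$. Its general member has rank less than $d$ at exactly $\mu$ points of $\C$.
\item[(ii)] $\deg\V(G,d)=\frac1\mu\sum_{T\in\T}g(T)$. In particular, $\deg\V(G,\ell)=N/\mu$.
\item[(iii)] The real $P$ with $\rk_{\C(x)}P\ge d$ and $\rk P(\lambda)<d$ for some real $\lambda>0$ are dense in $\V(G,d)$. Hence $\V(G,d)$ is the closure of the set of real exceptions to \eqref{eq:c1}, and also to \eqref{eq:c2}.
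\end{enumerate}
\end{Proposition}

\begin{proof}
(i) Let $S:=\{e\mid g_e>0\}$. The set $W:=\{(P,\lambda)\in\F_G\times\C\mid P(\lambda)\in X_d\}$ is parametrized bijectively by
\begin{equation}\label{eq:param}
P=M+(x-\lambda)R,\qquad \lambda\in\C,\quad M\in X_d,\quad \deg R_e<g_e ,
\end{equation}
where $R_e=0$ for $e\notin S$. So $W$ is irreducible of dimension $\dim\F_G-c+1$. It remains to count, for a general point of $W$, the $\lambda'\neq\lambda$ with
\[
(\lambda'-\lambda)R(\lambda')\in X_M:=\{v\in\C^S\mid M+v\in X_d\}.
\]

The set $M+X_M$ is a general fibre of the projection of $X_d$ that forgets the cells in $S$. Its dimension is therefore that of the intersection of $\C^S$ with the tangent space of $X_d$ at $M$. Let the columns of two matrices be bases of $\ker M^\top$ and $\ker M$, and let $y_i\in\C^{\ell-d+1}$ and $z_j\in\C^{q-d+1}$ be their rows. The tangent space is given by $\sum v_{ij}\,y_i\otimes z_j=0$. So the codimension of $X_M$ in $\C^S$ is the rank of the family $(y_i\otimes z_j)_{(i,j)\in S}$.

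All $y_i$ and $z_j$ are nonzero. The $z_j$ are pairwise independent because $d<q$, and so are the $y_i$ unless $d=\ell$. Hence the rank is one in the two special cases of the statement, and at least two otherwise.

Suppose it is at least two. For fixed $\lambda'\ne\lambda$, the linear map $R\mapsto(\lambda'-\lambda)R(\lambda')$ is onto $\C^S$. Since $\lambda'$ adds only one dimension, a general $R$ admits no $\lambda'$.

In the two special cases, $S$ lies in one column, and the other columns of $M$ span $\operatorname{im}M$. Thus $X_M$ is the hyperplane $\sum_{(i,j)\in S}v_{ij}y_i=0$, say $\sum_{e\in S}\beta_ev_e=0$ with all $\beta_e\neq0$. The rank drops at the roots of $(x-\lambda)\sum_e\beta_eR_e$. For general $R$ there are $\max_eg_e$ of them.

(ii) Let $k=1$ and $\F=\F_G$. By \eqref{eq:interp}, $\ev$ is a surjective bundle map, so $\ev^![Y]$ is the class of the closure of $W$. By (i) its push-forward is $\mu[\V(G,d)]$. Now apply Proposition~\ref{prop:class} and Lemma~\ref{lem:SZ}.

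(iii) In \eqref{eq:param}, write $M$ as a product of an $\ell\times(d-1)$ and a $(d-1)\times q$ matrix. This gives a dominant polynomial map with real coefficients from an affine space to $\V(G,d)$. The real parameters with $\lambda>0$ are dense in that space. By (i), the condition $\rk_{\C(x)}P\ge d$ defines a nonempty open subset of $\V(G,d)$. The assertion follows.
\end{proof}

For $q=\ell+1$ we also obtain the equation of the variety. If $\ell=1$, it is Sylvester's resultant.

\begin{Corollary}
Let $q=\ell+1$, let $G$ have at least two nonzero columns, and let $\rho_i$ be as in Lemma~\ref{lem:split}. Then the determinant of
\[
\bigoplus_{j=1}^{q}\C[x]_{<\alpha_j}\to\bigoplus_{i=1}^{\ell}\C[x]_{<\rho_i},\qquad v\mapsto Pv,
\]
is an irreducible polynomial on $\F_G$ with zero set $\V(G,\ell)$.
\end{Corollary}

\begin{proof}
Both spaces have dimension $N$, so the determinant is a form of degree $N$. The vector $v^0=((-1)^j\Delta_j(P))_j$ satisfies $Pv^0=0$. For general $P\in\F_G$ its entries are coprime and have degrees $\alpha_j$. It then generates the polynomial kernel of $P$, and the map is injective. For general $P\in\V(G,\ell)$ with mode $\lambda$, the vector $v^0/(x-\lambda)$ is a nonzero element of the kernel of the map. So the determinant is a nonzero form of degree $N$ that vanishes on an irreducible hypersurface of degree $N$.
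\end{proof}

\section{Uncontrollable modes of higher order systems}

In this section let $d=\ell<q$. We put
\[
\V_k(G):=\text{the closure of }\{P\in\F_G\mid P\text{ has exactly $k$ distinct modes}\}.
\]
Before stating the main result we sum the numbers \eqref{eq:delta}. The equations
\begin{equation}\label{eq:s}
s_e=1-z\sum_{T\ni e}s^T,\qquad e\in\underline\ell\times\underline q,
\end{equation}
have a unique solution in formal power series $s_e(z)$. Let $\Gamma(z)$ be the square matrix, indexed by the cells, with
\[
\Gamma_{ee}:=1,\qquad\Gamma_{ee'}:=z\sum_{T\ni e,e'}s^T\quad(e\ne e').
\]
For Monge patterns $\T$ is given by \eqref{eq:TK}, so $s_e$ and $\Gamma$ depend only on $\ell$ and $q$.

\begin{Lemma}[Generating function]\label{lem:gf}
We have
\begin{equation}\label{eq:gf}
\sum_{k\ge0}\delta_k(G)z^k=\frac{\prod_es_e(z)^{-g_e}}{\det\Gamma(z)} .
\end{equation}
\end{Lemma}

\begin{proof}
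Good's inversion formula \cite{Go} states that, for power series $\psi$ and $\varphi=(\varphi_T)$ in $h$,
\begin{equation}\label{eq:good}
\sum_\kappa z^{|\kappa|}[h^\kappa]\,\psi\varphi^\kappa=\frac{\psi(h)}{\det(I-z\,\partial\varphi/\partial h)},\qquad\text{where }h=z\varphi(h)\text{ on the right}.
\end{equation}
We take $s_e=1-\sum_{T\ni e}h_T$, $\varphi_T=s^T$ and $\psi=\prod_es_e^{-g_e-1}$. Then the left side is that of \eqref{eq:gf}, and $h=z\varphi(h)$ yields \eqref{eq:s}.

Let $C$ be the incidence matrix with rows indexed by the cells and columns by $\T$. Put $H=\diag(h_T)$ and $S=\diag(s_e)$. The denominator in \eqref{eq:good} is
\[
\det(I+HC^\top S^{-1}C)=\det(I+S^{-1}CHC^\top)=\frac{\det(S+CHC^\top)}{\det S},
\]
and $S+CHC^\top=\Gamma$.
\end{proof}

\begin{Lemma}[One free variable]\label{lem:binom}
If $q=\ell+1$ and $G$ is Monge, then $\delta_k(G)=\binom{N-\ell(k-1)}{k}$.
\end{Lemma}

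\begin{proof}
By \eqref{eq:TK}, $\T$ consists of the sets $\{(i,i),(i',i'+1)\}$ with $1\le i\le i'\le\ell$. Let $\theta(z)$ be the power series with $1-\theta=z\theta^{\ell+1}$. We claim that
\[
s_{(i,i)}=\theta^{\ell+1-i},\qquad s_{(i',i'+1)}=\theta^{i'},
\]
and $s_e=1$ for all other cells. With these values, $zs^T=(1-\theta)\theta^{i'-i}$. Summing over $i'\ge i$ gives $1-\theta^{\ell+1-i}$, and summing over $i\le i'$ gives $1-\theta^{i'}$. This is \eqref{eq:s}. In each $s_e$ the exponent of $\theta$ is the number of sets $T\ni e$. Hence $\prod_es_e^{-g_e}=\theta^{-N}$ by Lemma~\ref{lem:SZ}.

Apart from an identity block, $\Gamma=\left[\begin{smallmatrix}I&K\\K^\top&I\end{smallmatrix}\right]$ with $K=(1-\theta)R^{-1}$. Here $R$ is the $\ell\times\ell$ matrix with $1$ on the diagonal and $-\theta$ on the superdiagonal. Since $\det R=1$,
\[
\det\Gamma=\det\big(R^\top R-(1-\theta)^2I\big).
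\]
The last matrix is $\theta$ times the tridiagonal matrix with diagonal $(2-\theta,2,\dots,2)$ and off-diagonal entries $-1$. So $\det\Gamma=\theta^\ell(\ell+1-\ell\theta)$, and
\[
\sum_k\delta_k(G)z^k=\frac{\theta^{-N-\ell}}{\ell+1-\ell\theta}.
\]
This is the right side of \eqref{eq:good} in one variable $h=1-\theta$, with $\varphi=(1-h)^{\ell+1}$ and $\psi=(1-h)^{-N-\ell-1}$. Therefore
\[
\delta_k(G)=[h^k](1-h)^{(k-1)(\ell+1)-N}=\binom{N-\ell(k-1)}{k}.\qedhere
\]
\end{proof}

\begin{Proposition}[Systems with $k$ uncontrollable modes]\label{prop:main}
Let $\ell<q$, $k\ge1$, and $g_e\ge k$ for all cells $e$.
\begin{enumerate}
\item[(i)] $\V_k(G)$ is irreducible of codimension $k(q-\ell)$.
\item[(ii)] If $G$ is Monge, then $\deg\V_k(G)=\delta_k(G)$, the coefficient of $z^k$ in \eqref{eq:gf}.
\item[(iii)] If $q=\ell+1$, then, with no further condition on $G$,
\[
\deg\V_k(G)=\binom{N-\ell(k-1)}{k}.
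\]
\end{enumerate}
\end{Proposition}

\begin{proof}
(i) For $r\in\{k,k+1\}$ let $W_r$ be the set of tuples $(P,\lambda_1,\dots,\lambda_r)$ in which the $\lambda_p$ are distinct modes of $P$. By \eqref{eq:interp}, $W_r$ is irreducible of dimension $\dim\F_G-r(q-\ell)$. So the forgetful map $W_{k+1}\to W_k$ is not dominant, and at a general point of $W_k$ the matrix has no further mode. Consequently $\pi:W_k\to\V_k(G)$ is dominant of degree $k!$. This proves (i), and it shows that
\begin{equation}\label{eq:push}
\pi_*[\overline{W_k}]=k!\,[\V_k(G)],
\end{equation}
where the closure is taken in $\F_G\times(\PP^1)^k$.

(ii) For $\F=\F_G$ the bundle map $\ev$ is surjective, so $\ev^![Y]=[\overline{W_k}]$. Compare \eqref{eq:push} with Proposition~\ref{prop:class}.

(iii) Let $G'$ be the split pattern from Lemma~\ref{lem:split}. Form $Y$ and $\ev$ for $G'$ and the subspace $\F=\F_G\subseteq\F_{G'}$. By Proposition~\ref{prop:class} and Lemma~\ref{lem:binom},
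\[
\pi_*\ev^![Y]=k!\binom{N-\ell(k-1)}{k}t^k .
\]
In view of \eqref{eq:push}, it suffices to prove $\ev^![Y]=[\overline{W_k}]$. Over $U$ the map $\ev$ is still surjective, and the preimage of $Y$ is $W_k$. We must show that the rest of $\ev^{-1}(Y)$ has dimension less than $\dim\F_G-k$.

Let $(P,\lambda_1,\dots,\lambda_k)\in\ev^{-1}(Y)$ and $D=\sum_p\lambda_p$. Since $G'$ and $G$ have the same minor degrees, every $\Delta_j(P)$ vanishes on $D$ as a section of $\OO(\alpha_j)$. This is a condition on the image of $P$ in the space $\E_D$ formed with the original pattern $G$, and $\F_G$ maps onto that space. So we may use Lemma~\ref{lem:local} for $G$.

Let $\nu$ be the multiplicity of $\infty$ in $D$. If $\nu=0$, the tuples outside $U$ depend on at most $k-1$ parameters. For each of them $P$ is confined to codimension at least $2k$, by Lemma~\ref{lem:local}\,(ii). If $\nu\ge1$, the tuples depend on $k-\nu$ parameters, and $P$ is confined to codimension at least $2(k-\nu)+\nu+1$, by Lemma~\ref{lem:local}\,(i) and (ii). In both cases the dimension is at most $\dim\F_G-k-1$.
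\end{proof}

\begin{Example}[Two free variables]
Let $n_e$ be the number of $T\in\T$ containing $e$, and $n_{ee'}$ the number containing $e$ and $e'$. Expanding \eqref{eq:gf} gives
\begin{equation}\label{eq:two}
\delta_2(G)=\frac{N^2}2-\sum_eg_e\Big(\sum_{T\ni e}\sum_{e'\in T}n_{e'}-\frac{n_e^2}2\Big)+\frac12\sum_{e\ne e'}n_{ee'}^2 .
\end{equation}
Let $G$ be a $2\times4$ pattern with entries at least $2$, with its columns sorted so that it is Monge. Then
\[
\deg\V_2(G)=\frac{N^2}{2}-\frac{35N}{6}+18-\frac{g_{12}+g_{23}-g_{13}-g_{22}}{3}.
\]
The patterns $\left[\begin{smallmatrix}7&2&2&2\\7&2&2&2\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}2&2&2&2\\2&2&5&5\end{smallmatrix}\right]$ both have $N=39$, but the degrees are $551$ and $550$. So for $q>\ell+1$ the number $N$ does not in general determine the degree.
\end{Example}

\begin{Remark}\label{rem:star}
The Monge condition in Proposition~\ref{prop:main}\,(ii) cannot be omitted. Let $\ell=3$ and $q=4$, with $g_{11}=g_{22}=g_{33}=3$ and all other bounds equal to $2$. Then $N=33$, and part (iii) gives $\deg\V_2(G)=\binom{30}2=435$. The list $\T$ consists of the three sets $\{(i,i),(j,j)\}$ and the three sets $\{(i,i),(i,4)\}$, and \eqref{eq:two} gives $\delta_2(G)=426$. This is why the proof of (iii) passes to $G'$.
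\end{Remark}

\section{Controllability and stabilizability of differential-algebraic systems}

Let $\ell,n,m\ge1$. We associate with \eqref{eq:dae} the matrix $P=[xE-A,\,B]$. The complex triples $(E,A,B)$ then form the space $\F_G$, where $G$ has $n$ columns of ones followed by $m$ columns of zeros. We put
\[
f:=n+m-\ell .
\]
For $f\ge1$ we have $\alpha_J=|J\cap\underline n|$ and $N=n\binom{n+m-1}{\ell-1}$.

\subsection{The exceptional variety}

Complete, strong and behavioural controllability, and the three corresponding stabilizability concepts, are characterized by rank conditions due to Berger and Reis. We use them in the form of \cite[Propositions 2.1 and 2.2]{IKS} and need only the following consequences.
\begin{enumerate}
\item[(a)] If $\rk[E,B]=\rk P(\lambda)=\ell$ for all $\lambda\in\C$, then all six properties hold.
\item[(b)] If $\rk P(\lambda)$ is constant on $\C$, then the two behavioural properties hold.
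\item[(c)] If $\rk P(\lambda)<\rk_{\C(x)}P$ for some $\lambda>0$, then all six properties fail.
\end{enumerate}

\begin{Proposition}
\begin{enumerate}
\item[(i)] Let $f\ge1$. For each of the six properties, the real triples without it have the same closure. This variety is irreducible of codimension $f$ and degree $n\binom{n+m-1}{\ell-1}$.
\item[(ii)] Let $f\le-1$. For each of the two behavioural properties, the real triples without it have the same closure. This variety is irreducible of codimension $-f$ and degree $n\binom{\ell}{n+m}$.
\end{enumerate}
\end{Proposition}

\begin{proof}
(i) Suppose that $y[E,B]=0$ for some row vector $y\neq0$. Then $(E+A/\lambda,A,B)$ has the mode $\lambda$, and letting $\lambda\to\infty$ shows $(E,A,B)\in\V(G,\ell)$. So by (a), every exceptional triple lies in $\V(G,\ell)$. By (c) and Proposition~\ref{prop:one}\,(iii), the exceptional triples are dense in it. Since $\max_eg_e=1$, we have $\mu=1$, and Proposition~\ref{prop:one} gives the codimension and the degree.

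(ii) Use (b) and (c), and apply Proposition~\ref{prop:one} to $P^\top$. Each of its $\binom\ell{n+m}$ maximal minors has generic degree $n$.
\end{proof}

\begin{Remark}[Structured $E$]
Let $f\ge1$, and prescribe some but not all entries of $E$ to be zero. The resulting $0$--$1$ pattern is in general not split. By Proposition~\ref{prop:one}, the closure of the set of triples that are not behaviourally controllable still has codimension $f$. Its degree is the sum of the term ranks of all $\ell\times\ell$ submatrices of $[E,0_{\ell\times m}]$.
\end{Remark}

\subsection{Several uncontrollable modes}

The hypothesis $g_e\ge k$ of Proposition~\ref{prop:main} fails for \eqref{eq:dae}. The Kronecker form \cite[Chapter XII]{Ga} takes the place of interpolation.

\begin{Proposition}\label{prop:dae}
Let $f\ge1$ and $1\le k\le\min\{\ell,n\}$. The closure $\V_k(G)$ of the set of complex triples with exactly $k$ modes is irreducible of codimension $kf$. If $(k-1)f\le n$, its degree is $\delta_k(G)$. In particular, for $f=1$ and $1\le k\le n$,
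\[
\deg\V_k(G)=\binom{\ell(n-k+1)}{k}.
\]
\end{Proposition}

\begin{proof}
We regard the $\Delta_J$ as binary forms, namely as the maximal minors of $[x_1E-x_0A,\,B]$.

(A) For $1\le a\le\ell$ and $0\le b\le n$, let $\K_{a,b}$ be the set of triples for which there are spaces of row vectors $\mathcal Y\subseteq\C^{1\times\ell}$ and $\mathcal Z\subseteq\C^{1\times n}$ with
\[
\dim\mathcal Y=a,\qquad\dim\mathcal Z=b,\qquad\mathcal YE+\mathcal YA\subseteq\mathcal Z,\qquad\mathcal YB=0 .
\]
It is the image of a vector bundle over a product of two Grassmannians. Hence it is closed and irreducible, of codimension at least
\[
2a(n-b)+am-a(\ell-a)-b(n-b).
\]
This number is $kf$ for $a=b=k$, and $af+n+1$ for $b=a-1$.

(B) Suppose that all $\Delta_J$ vanish on a divisor of degree $k$. Let the $r$ rows of $L$ be a basis of the left kernel of $B$. Row and column operations show that the $\Delta_J$ generate the same ideal as the minors of order $r$ of the pencil $L(x_1E-x_0A)$.

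If the Kronecker form of this pencil has a block of format $a\times(a-1)$, then the triple lies in $\K_{a,a-1}$ and every $\lambda$ is a mode. Otherwise the greatest common divisor of the minors is the determinant of the regular part, which therefore has size at least $k$. Triangularizing the regular part shows that the triple lies in $\K_{k,k}$. Thus
\begin{equation}\label{eq:support}
\V_k(G)\subseteq\K_{k,k},\qquad\pi(\ev^{-1}(Y))\subseteq\K_{k,k}\cup\bigcup_{a\ge1}\K_{a,a-1}.
\end{equation}

(C) Let $\Omega$ be the set of triples for which the $\Delta_J$ vanish simultaneously neither at $\infty$, nor on a divisor $2\lambda$, nor on a divisor of degree $k+1$. It is open, because these divisors range over projective varieties.

The set $\Omega$ meets $\K_{k,k}$. Indeed, take the direct sum of $\diag(x-1,\dots,x-k)$ and a general system of format $(\ell-k,n-k,m)$. The second summand has full row rank at every point of $\PP^1$. This is clear if $k=\ell$ or $k=n$. Otherwise it holds because the set $\K_{1,1}$ of that format is proper by (A).

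(D) Consider a triple in $\Omega\cap\K_{k,k}$. The determinant of the $k\times k$ pencil $\mathcal Y\to\mathcal Z$ divides all $\Delta_J$. So it has $k$ distinct finite roots $\lambda_1,\dots,\lambda_k$, and these are all the modes. With (A)--(C) this gives $\V_k(G)=\K_{k,k}$.

We have $\rk P(\lambda_p)=\ell-1$, since otherwise all minors would vanish on $2\lambda_p$. So $P(\lambda_p)$ is a smooth point of $X_\ell$. If $y_p$ spans its left kernel, the tangent space consists of the matrices $C$ with $y_pC\ker P(\lambda_p)=0$. The vectors $y_1,\dots,y_k$ are linearly independent, being eigenvectors of the regular pencil $\mathcal Y\to\mathcal Z$ for distinct eigenvalues. Hence constant perturbations $C$ of $P$ realize arbitrary rows $y_1C,\dots,y_kC$.

It follows that $\ev$ is transversal to $Y$ over $\Omega$, and that $\ev^{-1}(Y)$ maps there $k!$ to one onto $\Omega\cap\K_{k,k}$. In particular, $\K_{k,k}$ has codimension exactly $kf$.

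(E) Let $(k-1)f\le n$. By (A), every $\K_{a,a-1}$ has codimension greater than $kf$. So \eqref{eq:support} shows that $\pi_*\ev^![Y]$ is a multiple of $[\K_{k,k}]$, and by (D) the factor is $k!$. The pattern $G$ is split, so Proposition~\ref{prop:class} gives $\deg\K_{k,k}=\delta_k(G)$. For $f=1$ we have $\ell\ge n$ and $N=n\ell$, and Lemma~\ref{lem:binom} gives the last assertion.
\end{proof}

\begin{Example}
Let $\ell=n$ and $m=1$. For $k=1$ we get $n^2$, the degree of the Kalman determinant of $(E^{-1}A,E^{-1}B)$ with its denominator cleared. For $k=n$ we get $1$, the degree of the subspace $B=0$. For $n=4$ the degrees for $k=1,2,3,4$ are $16$, $66$, $56$ and $1$.
\end{Example}

\section{Outlook}

We have not determined $\deg\V_k(G)$ for $k\ge2$, $\ell\ge3$ and $q\ge\ell+2$ when no permutation of rows and columns makes $G$ Monge. Remark~\ref{rem:star} shows that, without the Monge condition, the limit $Y_0$ in the proof of Proposition~\ref{prop:class} can have components over the complement of $U$. A general formula would have to describe these components and their multiplicities.

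Small degree bounds raise a separate question. For the pattern $[\,g\ \ 0\,]$, one linear condition produces $g$ modes at once, so some hypothesis is needed even for the codimension $k(q-\ell)$. Proposition~\ref{prop:dae} shows that $g_e\ge k$ is far from necessary. It would be interesting to know exactly which patterns have this codimension.

\end{document}
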